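# A short proof that greedy solves series-parallel flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bein, Brucker and Tamir that the greedy algorithm finds a cost optimal flow in a two-terminal series-parallel graph. The proof consists of a known comparison lemma, which involves neither costs nor capacities, and one inequality. We also prove the converse directly for acyclic graphs with a single source and a single sink.

## 1. Introduction

Let $G=(V,E)$ be a finite directed graph, possibly with parallel edges, with a source $s$ and a sink $t\ne s$. By a *path* we mean a directed path from $s$ to $t$, and $P$ is the set of paths. Each edge $e$ has a nonnegative integer capacity $b_e$ and a real cost $c_e$. A path $p$ has cost $c_p=\sum_{e\in p}c_e$. The *optimal flow problem* is

$$
\begin{aligned}
\max\ &\sum_{p\in P}c_px_p,\\
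\text{subject to }&\sum_{p\ni e}x_p\le b_e\quad (e\in E),\\
&x_p\ge 0,\ \text{integer}.
\end{aligned}\tag{1}
$$

The *series-parallel* graphs are those that can be built from single edges, with the tail as source and the head as sink, by two operations on disjoint graphs $G_1,G_2$:

(a) *parallel composition*, which merges the two sources and merges the two sinks;

(b) *series composition*, which merges the sink of $G_1$ with the source of $G_2$.

Such a graph is acyclic, and no edge enters $s$ or leaves $t$.

Bein and Brucker [3, Theorem 1] prove that for positive costs the greedy algorithm solves (1) on every series-parallel graph. The result goes back to Bein, Brucker and Tamir [5]. We know of three ways to prove it.

The first reroutes an optimal flow onto the path chosen by greedy; see [5] and, for a recent adaptation, [2]. The second shows that greedy solvability of linear programs survives both compositions [3]; see [4, 10] for generalizations. Its series step solves a transportation problem and then identifies that solution with the greedy one. The third is the shortest to state. A simple route from $s$ to $t$ in a series-parallel graph cannot use an edge backwards (cf. Duffin [7]), so greedy coincides with the successive shortest path method. This leaves the work to the correctness proof of that method, with its residual networks, decomposition into paths and cycles, and optimality conditions [1].

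The proof in Section 2 needs none of these constructions. It takes an arbitrary competing flow and removes from it one path that greedy could have chosen. What remains is compared with the previous greedy flow by induction.

Both ingredients have earlier sources. Lemma 1, which supplies the path, is known from the theory of selfish routing; see Milchtaich [11]. The induction follows the argument of Rado [12] and Edmonds [8] for matroids. Our contribution is the observation that these two together prove the theorem. Related results are the greedy construction of equilibria by Fotakis, Kontogiannis and Spirakis [9], and the fact that every feasible flow in a series-parallel graph extends to a maximum flow by adding paths (see, e.g., [6]).

Section 2 also proves the converse, and Section 3 explains the relation to polymatroids. No cited result is used in any proof.

## 2. An exchange property implying greedy

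Call a path $p$ *available* for a feasible solution $x$ of (1) if $x_p$ can be raised by one without exceeding a capacity. The greedy algorithm is the following, with ties broken arbitrarily.

**Algorithm 1**

1. $x:=0$;
2. **While** some path is available **do**
3. &emsp;choose an available path $p$ of largest cost and raise $x_p$ as far as possible.

We study it through the loads on the edges. A *flow* is a vector $f\in\mathbb R^E$ for which inflow equals outflow at every vertex other than $s$ and $t$. Its *value* $|f|$ is the net outflow at $s$, which equals the net inflow at $t$. Its cost is $c(f)=\sum_e c_ef_e$. A flow is *feasible* if it is integer and $0\le f\le b$.

We identify a path with its incidence vector, a flow of value one. A feasible solution $x$ of (1) thus gives the feasible flow $\sum_p x_p\,p$, whose cost is the objective value of $x$.

**Lemma 1.** *If $f$ and $g$ are flows in a series-parallel graph and $|f|>|g|$, then there is a path $q$ with $f_e>g_e$ for all $e\in q$.*

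**Proof.** This is clear for a single edge. In a composition, $f$ and $g$ restrict to flows in both parts, and we use induction. In a parallel composition the values in the two parts add up, so $f$ has larger value than $g$ in one part. Take the path found there. In a series composition the values in each part are $|f|$ and $|g|$. Join the paths found in the two parts. □

If $f$ and $g$ are feasible, then on this path $0\le g_e<f_e\le b_e$, all of these numbers being integers. Hence

$$g+q\quad\text{and}\quad f-q\quad\text{are both feasible.}\tag{2}$$

**Theorem 1.** *For a series-parallel graph with nonnegative integer capacities and nonnegative costs, every run of the greedy algorithm solves* (1).

**Proof.** List the paths used by greedy in order, once for each unit sent, as $p_1,\dots,p_K$. Put $g_k=p_1+\dots+p_k$ and $g_0=0$. The set of available paths only shrinks, so $p_k$ has largest cost among the paths $q$ for which $g_{k-1}+q$ is feasible. No path can be added to $g_K$, so by (2) no feasible flow has value greater than $K$.

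We show by induction on $k=0,\dots,K$ that

$$c(f)\le c(g_k)\quad\text{for every feasible flow } f \text{ of value } k.\tag{3}$$

For $k=0$ we have $f=0$, because $G$ is acyclic. For $k\ge1$ apply (2) to $f$ and $g_{k-1}$. Since $g_{k-1}+q$ is feasible, $c_q\le c_{p_k}$. Since $f-q$ is feasible and has value $k-1$,

$$c(f)=c(f-q)+c_q\le c(g_{k-1})+c_{p_k}=c(g_k).$$

This proves (3). The costs are nonnegative, so $c(g_k)\le c(g_K)$ for all $k$, and the greedy solution is optimal. □

This completes the proof of the main theorem.

Bein and Brucker also state a converse [3, Theorem 2] and refer to [5] for the method of proof. The converse needs a hypothesis on $G$ that is not spelled out in [3]. For example, the graph with just the two edges $(s,t)$ and $(s,w)$ is not series-parallel, yet greedy is optimal on it. We therefore state the customary hypothesis explicitly. The obstruction is the classical Wheatstone bridge [7, 13]. We locate its middle edge directly, so the forbidden subgraph theorem is not needed.

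**Theorem 2.** *Let $G$ be acyclic, with $s$ the only vertex without entering edges and $t$ the only vertex without leaving edges. If $G$ is not series-parallel, then there are nonnegative integer capacities and positive costs for which no run of the greedy algorithm solves* (1).

**Proof.** We use induction on $|E|$. Suppose that $G$ has two parallel edges, or a vertex with exactly one entering and one leaving edge. Replace these two edges by one, deleting the vertex in the second case. The smaller graph satisfies the hypotheses; in particular it is not series-parallel, since otherwise $G$ would be. Its counterexample carries over to $G$. In the first case give the additional edge capacity $0$ and cost $1$. In the second case give both edges the capacity and half the cost of the edge that replaced them.

So assume that neither reduction applies. Number the vertices $s=1,\dots,n=t$ so that $i<j$ for every edge $(i,j)$. Every edge lies on a path. Some vertex has at least two entering edges, for otherwise $G$ would be a single path. Let $v$ be the smallest such vertex, let $u$ be its largest immediate predecessor, and let $u'<u$ be another one.

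Since $s<u<v$, exactly one edge $a$ enters $u$. As no reduction applies, there is an edge $(u,w)$ with $w\ne v$. Choose a path $p$ through $(u,w)$ and a path $p'$ through $(u',v)$. The path $p$ avoids $v$, since it could enter $v$ only from a predecessor larger than $u$. In particular $v\ne t$. Let $d$ be the edge by which $p'$ leaves $v$.

The set
$$X=\{1,\dots,u-1\}\cup\{v\}$$
contains $s$ but not $t$. The path $p$ leaves $X$ only by $a$, the path $p'$ leaves $X$ only by $d\ne a$, and the edge $(u,v)$ enters $X$. Take the capacity vector $p+p'$ and add one unit on $(u,v)$. Then $a$ and $d$ have capacity one, and all other edges leaving $X$ have capacity zero. Give each edge $(i,j)$ the cost $j-i$, and add one on $(u,v)$. Paths through $(u,v)$ then cost $n$, and all other paths cost $n-1$.

Initially a path through $(u,v)$ is available: follow $p$ to $u$, pass to $v$, and continue along $p'$. So greedy begins with some path through $(u,v)$. That path leaves $X$ twice, and therefore saturates both $a$ and $d$ with a single unit. Greedy then stops with cost $n$. But one unit on each of $p$ and $p'$ is feasible and has cost $2n-2>n$. □

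## 3. Polymatroidal aspects

It is shown in [3] that the feasible set of (1) need not be a polymatroid when $G$ is series-parallel. The following example shows why a matroid argument works nevertheless.

**Example.** Take parallel edges $e_1,e_3$ from $s$ to $v$ and parallel edges $e_2,e_4$ from $v$ to $t$, all of capacity one. Let $f$ be the sum of the paths $\{e_1,e_2\}$ and $\{e_3,e_4\}$, and let $g$ be the path $\{e_3,e_2\}$. As noted in [3], neither of the first two paths can be added to $g$. Lemma 1 yields the fourth path, $q=\{e_1,e_4\}$.

Thus the exchange property fails for the path variables but holds, in the form (2), for the edge loads. The path $q$ need not be one of the paths from which $f$ was assembled. This does no harm, because the objective function depends only on the edge loads.

## 4. Concluding remarks

The proof of (3) does not use the signs of the costs. Hence, on a series-parallel graph, greedy stopped after $k$ units is optimal among feasible flows of value $k$ for arbitrary real costs. Replacing $c$ by $-c$ gives the minimum cost version.

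Integrality can also be dropped. Allow real capacities and real flows, and call a path available if none of its edges is saturated. Let $g_k=g_{k-1}+\varepsilon_kp_k$ now be the greedy flow after $k$ iterations. Each iteration saturates a new edge, so greedy stops, and by Lemma 1 its final flow has maximum value.

Let $f$ be feasible with $|f|=|g_{k-1}|+\delta$, where $0<\delta\le\varepsilon_k$. Take the path $q$ given by Lemma 1 for $f$ and $g_{k-1}$. Decrease $f$ along $q$ until it agrees with $g_{k-1}$ either in value or on an edge of $q$, and repeat until the values agree. This takes at most $|E|$ rounds, since each round but the last reduces the number of edges on which $f$ exceeds $g_{k-1}$. Every path used is available for $g_{k-1}$, so it costs at most $c_{p_k}$. Induction on $k$ gives $c(f)\le c(g_{k-1})+\delta c_{p_k}$ for the original $f$. Hence greedy is again optimal at every flow value.

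## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, 1993).

[2] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz and S. Wrede, Minimum-peak-cost flows over time, arXiv:2507.09688 (2025).

[3] W.W. Bein and P. Brucker, Greedy concepts for network flow problems, Discrete Appl. Math. 15 (1986) 135–144.

[4] W.W. Bein, P. Brucker and A.J. Hoffman, Series parallel composition of greedy linear programming problems, Math. Programming 62 (1993) 1–14.

[5] W.W. Bein, P. Brucker and A. Tamir, Minimum cost flow algorithms for series-parallel networks, Discrete Appl. Math. 10 (1985) 117–124.

[6] X. Chen, X. Deng and C. Wang, Network topology that excludes Braess's paradox and maintains monotonicity in flows over time, arXiv:2609.32738 (2026).

[7] R.J. Duffin, Topology of series-parallel networks, J. Math. Anal. Appl. 10 (1965) 303–318.

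[8] J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971) 127–136.

[9] D. Fotakis, S. Kontogiannis and P. Spirakis, Symmetry in network congestion games: pure equilibria and anarchy cost, in: Approximation and Online Algorithms (WAOA 2005), Lecture Notes in Comput. Sci. 3879 (Springer, Berlin, 2006) 161–175.

[10] A.J. Hoffman, On greedy algorithms for series parallel graphs, Math. Programming 40 (1988) 197–204.

[11] I. Milchtaich, Network topology and the efficiency of equilibrium, Games Econom. Behav. 57 (2006) 321–346.

[12] R. Rado, Note on independence functions, Proc. London Math. Soc. (3) 7 (1957) 300–320.

[13] J. Valdes, R.E. Tarjan and E.L. Lawler, The recognition of series parallel digraphs, SIAM J. Comput. 11 (1982) 298–313.
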